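# Learning Control Policies for Closed-Loop Deployment: The Sample Complexity of Contextual Linear Bandits with Reactive Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual bandit policy is trained on independent contexts. Once it controls a system, such as the antenna tilts of a cellular network, its own actions produce the contexts that it meets. We determine how much data such a policy needs. Suppose that rewards are affine in $m$ indicators and that the number of actions is fixed. For small $\varepsilon$, an average regret of $\varepsilon$ over $H$ closed-loop steps then takes $\Theta(m\min\{m,\sqrt H\}/\varepsilon^2)$ samples, whereas $O(m/\varepsilon^2)$ suffice without feedback. The lower bound covers every sampling rule and every stationary policy, however nonlinear or randomized. Passive sampling followed by a Boltzmann or greedy policy attains it. We also show, for every feature map and every logged design, that a polynomial horizon is as hard as being correct at all contexts simultaneously, up to logarithmic factors. Finally, we prove that stateless mechanisms need $\Omega(\min\{u,\sqrt k\}/\varepsilon^2)$ samples to answer $k$ adaptive statistical queries over a universe of size $u$, which is tight up to logarithms.

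## I. Introduction

Vannella, Proutiere, Jedra and Jeong [1] cast antenna tilt control as Best Policy Identification (BPI) in a contextual linear bandit. A context lists the Key Performance Indicators (KPIs) of a sector, and an action changes its tilt. The learner returns one fixed policy, to be installed in all sectors. During training, the tilts are redrawn at random in every round, which makes the contexts independent. In operation there is no such reset, and the next context is a consequence of the last action.

This paper asks how many samples are needed for the installed policy to act well under this feedback. A guarantee on average over fresh contexts does not answer the question, since feedback can drive the system towards the policy's errors. The guarantee of [1], which holds at all contexts at once, is sufficient. However, its cost is analyzed there only as the error probability tends to zero, and it seems to ask for far more than is needed.

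There are good reasons to expect a large saving. The system cannot inspect the policy and sees only one action per step, so errors could be hidden in exponentially small regions. The policy could use held-out data to recognize contexts that exploit its estimation error. Such contexts also carry information about the unknown parameter, which a nonlinear policy could decode.

We show that none of these devices improves on simple randomization, and that randomization helps only over short horizons.

1. In the KPI model of [1], feedback multiplies the sample complexity by $\min\{m,\sqrt H\}$. For a fixed number of actions, our bounds match up to constants (Theorems 1 and 3).
2. For any features in $\mathbb R^d$ and any logged design, the best regret over a horizon polynomial in $d$ equals a Gaussian width, up to a logarithmic factor. The same width bounds the error of least squares at its worst context (Theorem 2). The criterion of [1] is thus essentially forced by closed-loop use.
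3. The classical $\sqrt k/\varepsilon^2$ rate of adaptive data analysis is optimal among all stateless mechanisms, already on a universe of size $O(\sqrt k)$ (Theorem 4).

## II. Previous Work

### A. Contextual Linear Bandits

The algorithms of [1] extend the track-and-stop method for linear bandits [2]. The works [3]–[5] evaluate the learned policy on contexts from a fixed distribution. Gaussian widths govern the fixed-confidence bounds for linear bandits in [6], [7]. Adaptive contexts are studied in online regret minimization [8], where the learner continues to observe rewards and update its policy. We know of no earlier characterization for a frozen policy facing reactive contexts.

### B. Adaptive Data Analysis

Reusing a sample for adaptively chosen questions is the subject of [9]. Independent noise answers $k$ statistical queries with $\tilde O(\sqrt k/\varepsilon^2)$ samples [10], and the same rate holds for Gaussian statistics [11], [12]. Our upper bound adapts this idea to actions, using the posterior viewpoint of [13].

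The lower bounds of [14] for unrestricted mechanisms have order $\sqrt k/\varepsilon$ and need a large universe; see [15] for recent work on this gap. Lower bounds of order $\sqrt k/\varepsilon^2$ are known under two kinds of restriction. In [12], the mechanism perturbs the empirical answer with noise whose law it announces. In [16], it must prevent the analyst from finding any query on which sample and population disagree. Our class is incomparable to these: it allows any use of the data and of secret randomness, but no updates. The closest result in spirit is that of Dwork, Naor and Vadhan [17], who separate stateless from stateful mechanisms under a privacy requirement. We require accuracy alone.

Our first construction fixes coordinates one at a time using estimated conditional means, as in computational concentration of measure [18]. We combine this with dual averaging [19] and Assouad's method. The second uses linear tilts, as in localization schemes [20], subject to linear constraints, as in the walk of Lovett and Meka [21].

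## III. Problem Setting

### A. Best Policy Identification in Closed Loop

There are $K\ge2$ actions, a context set $\mathcal X$, known bounded features $\phi_{x,a}\in\mathbb R^d$ and an unknown $\theta\in\mathbb R^d$. Write
$$\gamma^x_{a,b}=\phi_{x,b}-\phi_{x,a},\qquad \Delta_\theta(x,a)=\max_b\theta^\top\gamma^x_{a,b}.$$

*(i) Learning.* In round $t$, the learner sees an i.i.d. context $x_t$, selects $a_t$, and observes $r_t=\theta^\top\phi_{x_t,a_t}+\xi_t$, with independent $\xi_t\sim\mathcal N(0,1)$. The sampling rule may be adaptive (active learning) or imposed (passive learning). At a stopping time $\tau$, the learner returns a *stationary policy* $\pi$, a map from contexts to distributions over actions. This map may depend arbitrarily on the data and on private randomness.

*(ii) Deployment.* For $h=1,\dots,H$, an *environment* produces a context $x'_h$ as a function of $a'_1,\dots,a'_{h-1}$ and of an independent random seed. The action $a'_h$ is drawn afresh from $\pi(\cdot\mid x'_h)$. We set
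$$\Delta_h=\Delta_\theta(x'_h,a'_h),\qquad R_H=\frac1H\sum_{h=1}^H\mathbb E[\Delta_h].$$

**Definition 1.** An algorithm is *$(\varepsilon,H)$-optimal* if $R_H\le\varepsilon$ for every $\theta$ and every environment. It is *$(\varepsilon,\delta,H)$-PAC* if $\mathbb P(\max_h\Delta_h>\varepsilon)\le\delta$ for every $\theta$ and every environment. We denote by $n^\star(\varepsilon,H)$ the infimum of $\sup_\theta\mathbb E_\theta[\tau]$ over $(\varepsilon,H)$-optimal algorithms.

Since the definition ranges over all pairs, a hard environment may depend on $\theta$. It never sees the data or the policy. An $(\varepsilon,\delta)$-PAC algorithm in the sense of [1] is $(\varepsilon,\delta,H)$-PAC for every $H$.

### B. The KPI Model

We use the features of [1] with $m$ indicators, rescaled to $\mathcal X=[-1,1]^m$. Thus $\phi_{x,a}=(1,x)\otimes e_a$ and $d=K(m+1)$, so each action has its own affine reward. We take the training contexts to be uniform on $\mathcal X$.

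**Notations.** Let $A_t=\sum_{s\le t}\phi_{x_s,a_s}\phi_{x_s,a_s}^\top$ and $\|v\|_G^2=v^\top Gv$. The Euclidean norm is $|v|$, and $\lambda_i(G)$ is the $i$-th *largest* eigenvalue of $G$. The positive constants $c,C$ may change between occurrences. They are universal, except in Theorem 2 and its proof, where they depend on $K$ only.

## IV. Sample Complexity Lower Bounds

### A. Active learning

**Theorem 1.** *Consider the KPI model with $m\ge3$, $H\ge256$ and $\varepsilon>0$. Suppose that an algorithm satisfies*
$$\sup_\theta\mathbb E_\theta[\tau]\le c\,\frac{Km\min\{m,\sqrt H\}}{\varepsilon^2}.$$
*Then there are a parameter $\theta$, an initial context and deterministic dynamics $x'_{h+1}=F(x'_h,a'_h)$ such that*
$$\frac1H\sum_{h=1}^H\mathbb P(\Delta_h>\varepsilon)\ge\frac1{6400}.$$

Hence $\Omega(Km\min\{m,\sqrt H\}/\varepsilon^2)$ samples are needed by every $(\varepsilon,\delta,H)$-PAC algorithm with $\delta<1/6400$. Applying the theorem with $6401\varepsilon$ gives the same order for $n^\star(\varepsilon,H)$.

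The theorem rests on the following lemma. In it, $D$ stands for everything that the learner knows, and $\vartheta^{(i)}$ is $\vartheta$ with its $i$-th sign flipped.

**Lemma 1.** *Let $M\ge 2$ be even, $B>0$, and $\vartheta$ uniform on $\{\pm B/M\}^M$. Let $D$ have conditional law $P_\vartheta$, where*
$$\frac1M\sum_{i=1}^M\mathbb E\big[\mathrm{KL}(P_\vartheta,P_{\vartheta^{(i)}})\big]\le\frac12.\tag{1}$$
*An oracle answers each $v\in\{\pm1\}^M$ with a fresh random variable in $[-B,B]$, whose law depends only on $(D,v)$. Let $f(v)$ be its mean, and let $e(v)=f(v)-\vartheta^\top v$. There is a procedure that knows $\vartheta$ but not $D$, makes at most $32M^2$ calls, and outputs a distribution $\mu$ with*
$$\mathbb E\big[\mathbb E_{v\sim\mu}\,e(v)^2\big]\ge B^2/400.$$

*Interpretation.* The procedure fixes the coordinates of $v$ in a random order and leaves the others uniform. While coordinate $i$ is free, the queries do not depend on $\vartheta_i$. The slope of $f$ in that coordinate is then just an estimator of $\vartheta_i$, and must be inaccurate. Fixing $v_i$ exploits this error. It also leaks information on $\vartheta_i$, but the gain is already part of the conditional mean of $e$.

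Estimating each slope separately would take order $M^3$ calls. We reach $M^2$ by reusing old slope estimates, even though the slopes change at every step.

### B. Passive learning

We now allow arbitrary features. For $A\succ0$ and $Z\sim\mathcal N(0,I_d)$, define
$$w(A)=\mathbb E\Big[\sup_{x,a,b}Z^\top A^{-1/2}\gamma^x_{a,b}\Big].$$

**Theorem 2.** *Fix any feature map, any $A\succ0$ and any $H\ge Cd^9$. For every algorithm with $A_\tau\preceq A$ almost surely, there are a parameter $\theta$ and an environment such that*
$$R_H\ge \frac{c\,w(A)}{\log^{3/2}(2d)}.$$
*Conversely, for a fixed design with $A_\tau=A$, the greedy least-squares policy $\hat a$ satisfies $\mathbb E[\sup_x\Delta_\theta(x,\hat a(x))]\le w(A)$ for all $\theta$.*

For a passive log of $n$ rounds, the theorem applies conditionally on the logged contexts and actions, with $A=A_n$. Note that $w(jA)=w(A)/\sqrt j$. Repeating the design $O(\log^3(2d))$ times therefore makes the expected gap of least squares at its *worst* context as small as the minimax closed-loop regret.

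## V. Algorithms

### A. Sampling and stopping rules

In the KPI model, we draw actions uniformly and stop at
$$\tau=\inf\{t:A_t\succeq\lambda I_d\},$$
where $\lambda$ is specified in Section VII-E. The least-squares estimator is $\hat\theta=A_\tau^{-1}\sum_{t\le\tau}\phi_{x_t,a_t}r_t$. Neither rule uses the rewards, so $\hat\theta\sim\mathcal N(\theta,A_\tau^{-1})$ given the design.

### B. Decision rule

For long horizons we return the greedy policy $\hat a(x)\in\arg\max_a\hat\theta^\top\phi_{x,a}$. For short horizons we return the Boltzmann policy
$$\pi(a\mid x)\propto\exp(\hat\theta^\top\phi_{x,a}/\beta).$$
Let $\Lambda=\log(3KH/\delta)$. The next lemma holds for arbitrary features.

**Lemma 2.** *Let $\hat\theta\sim\mathcal N(\theta,A^{-1})$ and $\sigma\ge\sup_{x,a,b}\|\gamma^x_{a,b}\|_{A^{-1}}$. In every environment, the Boltzmann policy satisfies the following.*

*(i) If $\beta=\sigma H^{1/4}/\sqrt{\log K}$, then $R_H\le4\sigma H^{1/4}\sqrt{\log K}$.*

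*(ii) If $\beta=\sigma(H/\Lambda)^{1/4}$, then $\max_h\Delta_h\le4\sigma H^{1/4}\Lambda^{3/4}$ with probability at least $1-\delta$.*

### C. Sample complexity guarantees

**Theorem 3.** *In the KPI model, these rules give an $(\varepsilon,H)$-optimal algorithm with*
$$\mathbb E_\theta[\tau]\le \frac{CKm}{\varepsilon^2}\min\{m+\log K,\ \sqrt H\log K\}+Cd\log d.$$
*They also give an $(\varepsilon,\delta,H)$-PAC algorithm, with the minimum replaced by $\min\{m+\Lambda,\sqrt H\Lambda^{3/2}\}$.*

For fixed $K$, $m\ge3$, $H\ge256$ and $\varepsilon\le(\log d)^{-1/2}$, Theorems 1 and 3 yield
$$n^\star(\varepsilon,H)=\Theta\!\left(\frac{m\min\{m,\sqrt H\}}{\varepsilon^2}\right).$$
When $K$ grows, the two bounds differ by at most a factor $O(\log K)$.

## VI. Applications

### A. Antenna tilt control

In the KPI model, uniform sampling shows that the characteristic time $T^\star_{\theta,\varepsilon}$ of [1] is at most $4K(1+3m)/\varepsilon^2$. At a fixed small $\delta$, it therefore underestimates the worst-case amount of data needed in closed loop by a factor of order $\min\{m,\sqrt H\}$ or more. This is consistent with [1], whose upper bounds concern $\delta\to0$.

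The factor is immaterial for the two indicators used there, but it grows when indicators are added, for example those of neighboring sectors. Active sampling cannot remove it. Our hard dynamics are worst-case constructions and are not derived from a radio model.

### B. Adaptive statistical queries

A mechanism holds $n$ i.i.d. samples from an unknown distribution on a universe of size $u$. It must estimate the means of $k$ adaptively chosen functions with values in $[-1,1]$. We call it *stateless* if it computes an arbitrary randomized summary $D$ once, and then draws each answer from a law depending only on $D$ and the current query.

**Theorem 4.** *Let $u\ge4$, $k\ge129$ and $0<\varepsilon\le1/80$. Suppose that, for every distribution and analyst, a stateless mechanism answers all $k$ queries within $\varepsilon$ with probability at least $1-10^{-4}$. Then*
$$n\ge c\min\{u,\sqrt k\}/\varepsilon^2.$$

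Empirical means need $O(u/\varepsilon^2)$ samples, and independent noise needs $\tilde O(\sqrt k/\varepsilon^2)$ [10]. Both are stateless, so the bound is tight up to logarithms. Stateful mechanisms need only $\tilde O(\sqrt{\log u}\,\log k/\varepsilon^3)$ samples [10]. For $k=u^2$ and fixed $\varepsilon$, the ability to update a state thus reduces the sample complexity exponentially.

## VII. Proofs

### A. Proof of Lemma 1

Set $J=M/2$, $N=64M$ and $\Psi(s)=\sqrt{s^2+(B/16)^2}$. Then $\Psi(s)\ge|s|$, $|\Psi'|\le1$ and $\Psi''\le16/B$.

*The procedure.* Draw a uniformly random order $i_0,i_1,\dots$ of the coordinates. Before step $j$, the values of $v_{i_0},\dots,v_{i_{j-1}}$ have been fixed. Let $U_j$ be the set of free coordinates, and let $\mu_j$ be uniform on the resulting subcube. Each free coordinate has a score, with $S_0(i)=0$. For $j=0,\dots,J-1$:

1. Query independent points $v^1,\dots,v^N\sim\mu_j$, obtaining $Y^1,\dots,Y^N$. For $i\in U_j$, set $\hat y_j(i)=N^{-1}\sum_lY^lv^l_i-\vartheta_i$.
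2. Fix $v_{i_j}$ to a random sign with mean $\Psi'(S_j(i_j))$.
3. Set $S_{j+1}(i)=S_j(i)+\hat y_j(i)$ for $i\in U_j$.

Write $\mathrm{av}_j$ for the average over $i\in U_j$, and define
$$\Phi_j=\mathbb E[\mathrm{av}_j\Psi(S_j(i))],\qquad \mathcal E^2=\max_{0\le j\le J}\mathbb E[\mathbb E_{\mu_j}e^2].$$

*Upper bound on $\Phi_J$.* For $i\in U_j$, let $y_j(i)=\mathbb E_{\mu_j}[e(v)v_i]$. Given $\vartheta$, $D$ and the earlier steps, $\hat y_j(i)$ has mean $y_j(i)$ and variance at most $B^2/N$. Bessel's inequality gives $\sum_{i\in U_j}y_j(i)^2\le\mathbb E_{\mu_j}e^2$. Since $|U_j|\ge J$,
$$\sum_{j<J}\mathbb E[\mathrm{av}_j\hat y_j(i)^2]\le\mathcal E^2+\frac{JB^2}N=\mathcal E^2+\frac{B^2}{128}.\tag{2}$$
Fixing $v_{i_j}$ changes the mean of $e$ by $v_{i_j}y_j(i_j)$. As $i_j$ is uniform in $U_j$,
$$\mathbb E[\mathbb E_{\mu_{j+1}}e-\mathbb E_{\mu_j}e]=\mathbb E[\mathrm{av}_j\Psi'(S_j(i))\hat y_j(i)].\tag{3}$$
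The index $i_j$ remains uniform in $U_j$ given all the scores $S_{j+1}(i)$. Removing it therefore preserves their expected average, so that
$$\Phi_{j+1}=\mathbb E[\mathrm{av}_j\Psi(S_{j+1}(i))].$$
We apply Taylor's inequality to $\Psi$ and sum over $j$. The first-order terms telescope by (3), and (2) bounds the second-order terms. We get
$$\Phi_J\le\frac B{16}+2\mathcal E+\frac8B\Big(\mathcal E^2+\frac{B^2}{128}\Big)=\frac B8+2\mathcal E+\frac{8\mathcal E^2}B.\tag{4}$$

*Lower bound on $\Phi_J$.* Let $\kappa_i$ be the infimum of $\mathbb E|\hat\vartheta_i-\vartheta_i|$ over randomized estimators based on $D$ and the other coordinates of $\vartheta$. The two-point bound gives
$$\kappa_i\ge\frac BM\big(1-\mathbb E[\mathrm{TV}(P_\vartheta,P_{\vartheta^{(i)}})]\big).$$
By (1) and the inequalities of Pinsker and Jensen, $M^{-1}\sum_i\kappa_i\ge B/(2M)$.

Condition on the order and take $i\in U_J$. The score of $i$ is never used to form a query. Hence all queries and answers are functions of $D$, the other coordinates of $\vartheta$, and independent randomness. It follows that $S_J(i)=J(\hat\vartheta_i-\vartheta_i)$ for an estimator of the above type. Since $U_J$ is a uniformly random subset,
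$$\Phi_J\ge \frac JM\sum_i\kappa_i\ge\frac B4.$$
Together with (4), this forces $\mathcal E>B/20$. The procedure stops at a deterministic index $j$ attaining the maximum in $\mathcal E^2$ and outputs $\mu_j$. $\square$

### B. Proof of Theorem 1

*The prior.* Let $M$ be the largest even integer not exceeding $\min\{m-1,\sqrt H/8\}$. Set $\ell=\lfloor(m-1)/M\rfloor$, $K'=\lfloor K/2\rfloor$ and $B=3200\varepsilon$. Choose $M$ disjoint blocks of size $\ell$ among the first $m-1$ coordinates, and let $z_i(x)$ be the average of $x$ over block $i$.

Draw $\vartheta^1,\dots,\vartheta^{K'}$ independently and uniformly from $\{\pm B/M\}^M$. Give action $a$ the mean reward
$$4BK^2\big(x_m^2-(x_m-a/K)^2\big)+\mathbf 1\{a\text{ even}\}\,(\vartheta^{a/2})^\top z(x).$$
This function is affine in $x$, so it defines a parameter $\theta$.

Let $n=\sup_\theta\mathbb E_\theta[\tau]$. By the chain rule for stopped observations, flipping the sign of $\vartheta^k_i$ gives a divergence of
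$$\frac{2B^2}{M^2}\,\mathbb E_\theta\Big[\sum_{t\le\tau}\mathbf 1\{a_t=2k\}z_i(x_t)^2\Big].$$
We have $\mathbb E[z_i(x_t)^2]=1/(3\ell)$. By Wald's identity, the sum of these divergences over $k$ is at most $2B^2n/(3\ell M^2)$.

Suppose that $n\le3\ell M^2K'/(4B^2)$. This follows from the hypothesis for small $c$, because $\ell M\ge(m-1)/2$. Then some $k$ satisfies (1) with $\vartheta=\vartheta^k$, where $D$ consists of the data, the policy and the other vectors $\vartheta^{k'}$. Fix this $k$.

*The oracle.* Given $v\in\{\pm1\}^M$, draw $s$ uniformly from $[-B,B]$. Present the context that equals $v_i$ on block $i$, has
$$x_m=\frac{4k-1}{2K}-\frac{s}{8BK},$$
and is zero elsewhere. Return $Y=B$ if the policy plays $2k$, and $Y=-B$ otherwise. The law of $Y$ depends only on $(D,v)$.

At this context, the reward of $2k$ minus that of $2k-1$ is $\vartheta^\top v-s$. Moreover, $|x_m-a/K|$ is at most $5/(8K)$ for these two actions and at least $11/(8K)$ for the others. Every other action thus has gap at least $6B-B>\varepsilon$.

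The variable $Y^\star=B\,\mathrm{sign}(\vartheta^\top v-s)$ has mean $\vartheta^\top v$. If $Y\ne Y^\star$, then either $|\vartheta^\top v-s|\le\varepsilon$ or the action played has gap above $\varepsilon$. The first event has probability at most $\varepsilon/B$. Let $q(v)$ be the probability of the second, given $(\theta,D,v)$. Then $|e(v)|\le2\varepsilon+2Bq(v)$. Since also $|e(v)|\le2B$,
$$e(v)^2\le4B\varepsilon+4B^2q(v).$$

*The environment.* Run the procedure of Lemma 1, which takes at most $32M^2\le H/2$ steps. At every remaining step, call the oracle on a fresh $v\sim\mu$. At each such step,
$$\mathbb P(\Delta_h>\varepsilon)\ge\frac1{1600}-\frac\varepsilon B=\frac1{3200}.$$
This proves the claimed bound on average over $\theta$ and the environment's randomness.

To obtain deterministic dynamics, draw this randomness in advance, independently at each node of the finite tree of action sequences. The law of the interaction is unchanged. Each node now carries a context, and these contexts are almost surely distinct because $s$ has a density. Fix $\theta$ and such a realization attaining at least the average. Define $F(x,a)$ as the context of the $a$-th child of the node carrying $x$, and extend $F$ arbitrarily. $\square$

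### C. Proof of Theorem 2

For the greedy policy, $\Delta_\theta(x,\hat a(x))\le\max_b(\theta-\hat\theta)^\top\gamma^x_{\hat a(x),b}$. Taking the supremum and the expectation proves the upper bound. For the lower bound, write $L=\log_2(2d)$.

*Step 1: Normalization.* Change coordinates so that $A=I_d$, and draw $\theta\sim\mathcal N(0,I_d)$. Let $D$ contain the data and the learner's randomness. Given $D$, the parameter is Gaussian, with precision between $I_d$ and $2I_d$. We use nothing else about the data. We may therefore rescale the differences $\gamma^x_{a,b}$ so that $\sup|\gamma^x_{a,b}|=1$, which rescales the regret and $w=w(A)$ equally.

Let $R$ be the supremum of the prior mean of $R_H$ over environments that may depend on $\theta$. It suffices to prove $R\ge cw/L^{3/2}$.

We first show that $R\ge c$. Repeat a context at which some difference has norm at least $1/2$. For each action $a$, there is then an action $b$ with $|\gamma^x_{a,b}|\ge1/4$. The variable $\theta^\top\gamma^x_{a,b}$ has posterior variance at least $1/32$, and its posterior mean has second moment at most $1$. With probability at least $1/2$, all $K$ of these means lie in $[-\sqrt{2K},\sqrt{2K}]$. Every action then has posterior expected gap at least $c$.

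*Step 2: A local packing.* Equip $\mathcal X$ with the pseudometric $\max_{a,b}|\gamma^x_{a,b}-\gamma^{x'}_{a,b}|$, whose diameter is at most $2$. For $r\in\{2,1,1/2,\dots\}$, let $P_r$ be the largest size of a subset of a ball of radius $r$ with pairwise distances above $r/2$. A volume bound gives $\log P_r\le K^2d\log5$. Set $S=\max_r r\sqrt{\log P_r}$.

Every ball of radius $r$ is covered by $P_r$ balls of radius $r/2$. The covering number $\mathsf N_j$ at radius $2^{-j}$ therefore satisfies
$$\log\mathsf N_j\le\sum_{r\ge2^{1-j}}\log P_r\le C\min\{4^jS^2,(j+1)d\}.$$
Dudley's inequality [22], applied to each pair of actions, yields
$$w\le C\Big(1+\sum_{j\ge0}2^{-j}\sqrt{\log\mathsf N_j}\Big)\le C(1+SL).\tag{5}$$
Fix $r$ attaining $S$, and a corresponding set $\mathcal X_0$ of size $P=P_r$ in a ball centered at $x_0$. If $P\le C$, then (5) and Step 1 finish the proof. We may thus assume that $P$ is sufficiently large in terms of $K$, which also ensures $d\ge8$. Let $p_0$ be uniform on $\mathcal X_0$.

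*Step 3: A pair of actions.* For $x\in\mathcal X_0$, put $\zeta^x_{a,b}=(\gamma^x_{a,b}-\gamma^{x_0}_{a,b})/r$, a vector of norm at most $1$. Call $x$ *light* for $(a,b)$ if at most $P^{1-1/(2K)}$ contexts $x'\in\mathcal X_0$ satisfy $|\zeta^{x'}_{a,b}-\zeta^x_{a,b}|\le1/16$. Otherwise call it *heavy*.

Take a maximal family of heavy contexts whose vectors are more than $1/8$ apart. Their balls of radius $1/16$ are disjoint, so the family has at most $P^{1/(2K)}$ members. The heavy contexts thus split into at most $P^{1/(2K)}$ cells, in each of which the vectors have diameter at most $1/4$.

Fix $a$. Since $\gamma^x_{b,b'}=\gamma^x_{a,b'}-\gamma^x_{a,b}$, two contexts that share a cell for every $b\ne a$ are at distance at most $r/2$, and so coincide. At most $\sqrt P$ contexts are therefore heavy for all $b\ne a$. Setting $\omega_{a,b}(x)=\pi(a\mid x)\mathbf 1\{x\text{ light for }(a,b)\}$, we obtain
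$$\sum_{a\ne b}\mathbb E_{p_0}\omega_{a,b}\ge1-K/\sqrt P\ge1/2.$$
Consequently, for some fixed pair $(a,b)$, the $D$-measurable event
$$G=\{\mathbb E_{p_0}\omega_{a,b}\ge1/(2K^2)\}$$
has probability at least $1/K^2$. We fix this pair and drop its indices.

*Step 4: The environment.* Define
$$c_0=\frac1{8\cdot64^2K^2},\qquad c_1=\frac{c_0}{18},\qquad T=\Big\lceil\frac{L\log P}{32K^3}\Big\rceil,\qquad s=\sqrt{T+L}.$$
For large $P$ we have $T\ge L$. Let $\mathcal K$ be the set of powers of two in $[8,d]$.

The environment keeps a distribution $p$ on $\mathcal X_0$, initially $p_0$. For each $k\in\mathcal K$, it also keeps a list of orthonormal vectors, initially empty. Write
$$\Sigma=\mathbb E_p[\zeta\zeta^\top],\qquad Q=\mathbb E_p[\omega\zeta\zeta^\top],\qquad y=\mathbb E_p[\omega\zeta].$$
It repeats the following iteration, with $N$ chosen in Step 5.

1. Present $N$ independent contexts from $p$. Form empirical averages $\hat Q$ and $\hat y$, replacing $\omega(x)$ by the indicator that $x$ is light and $a$ is played.
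2. Select $k\in\mathcal K$ satisfying the following inequality, and *abort* if there is none:
$$\lambda_k(\hat Q)\ge c_1\Big(\lambda_{k/4}(\Sigma)+\frac1{kL}\Big).\tag{6}$$
3. Choose $g\ne0$ in the span of the top $k$ eigenvectors of $\hat Q$. Require $g$ to be orthogonal to $\mathbb E_p\zeta$, to $\mathbb E_p[\zeta\log(p/p_0)]$, to $\hat y$, and to the top $k/4$ eigenvectors of $\Sigma$. Require also that $\hat Qg$ be orthogonal to list $k$. Scale $g$ so that $\hat Qg=\kappa v$, with $|v|=1$ and $\kappa=c_1/(2kL)$.
4. Draw $\xi\sim\mathcal N(0,1)$ and set $\eta=\mathrm{sign}(\theta^\top v+s\xi)$. Replace $p(x)$ by $p(x)(1+\eta g^\top\zeta^x)$.
5. Append $v$ to list $k$. If the list now has $k/4$ vectors, declare it completed and empty it. Halt when $T$ lists have been completed in total.

After halting or aborting, the environment draws all remaining contexts from $p$.

Item 3 imposes at most $k/2+2<k$ linear conditions, so $g$ exists. By (6), $|g|\le\kappa/\lambda_k(\hat Q)\le1/2$. Since also $g^\top\mathbb E_p\zeta=0$, the updated $p'$ is a positive probability vector. The orthogonality conditions and (6) give
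$$\mathrm{KL}(p',p_0)-\mathrm{KL}(p,p_0)=\mathrm{KL}(p',p)\le g^\top\Sigma g\le\lambda_{k/4}(\Sigma)|g|^2\le\frac{\kappa|g|}{c_1}\le\frac1{4kL}.$$
At most $T+L$ lists are ever started. Hence, at all times,
$$\mathrm{KL}(p,p_0)\le\frac{T+L}{16L}\le\frac{\log P}{32K^3},\qquad \sum vv^\top\preceq s^2I_d,\tag{7}$$
where the sum runs over past iterations. The number of iterations is at most $J=\lceil(T+L)d\rceil\le Cd^2L$.

*Step 5: The procedure rarely aborts on $G$.* Let $W$ be the sum over iterations of $\|\hat Q-Q\|_F+|\hat y-y|$. The averaged terms have norm at most $1$, so $\mathbb E[W\mid\theta,D]\le2J/\sqrt N$. Take $N=\lceil CJ^2d^2L^2\rceil$. Then $\mathbb E[|\theta|W]\le1$, and the event
$$G'=G\cap\{W\le c_1/(dL)\}$$
has probability at least $1/(2K^2)$. The iterations use at most $JN\le Cd^8L^5$ steps, which is at most $H/2$ by hypothesis.

We claim that there is no abort on $G'$. Each update changes $\mathbb E_p\omega$ by $\eta g^\top(y-\hat y)$, so $\mathbb E_p\omega\ge1/(4K^2)$ throughout.

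Let $V$ be the span of the top seven eigenvectors of $Q$. Let $E$ be the set of light contexts whose vectors lie within $1/64$ of $V$. These vectors are covered by $129^7$ balls of radius $1/32$. By lightness, $p_0(E)\le129^7P^{-1/(2K)}$. Data processing and (7) give, for large $P$,
$$p(E)\le\frac{\mathrm{KL}(p,p_0)+\log2}{\log(1/p_0(E))}\le\frac1{8K^2}.$$
It follows that
$$\sum_{k\in\mathcal K}k\lambda_k(Q)\ge\sum_{i\ge8}\lambda_i(Q)=\mathbb E_p[\omega\,\mathrm{dist}(\zeta,V)^2]\ge c_0.$$
On the other hand,
$$\sum_{k\in\mathcal K}k\Big(\lambda_{k/4}(\Sigma)+\frac1{kL}\Big)\le8\operatorname{tr}\Sigma+1\le9.$$
Thus some $k$ satisfies (6) with $Q$ in place of $\hat Q$ and $2c_1$ in place of $c_1$. Weyl's inequality and the bound on $W$ then give (6), which proves the claim.

*Step 6: The regret.* Consider the moment in an iteration just before $\xi$ is drawn. Let $\mathcal G$ be generated by $D$, the contexts and actions so far, and the earlier measurements $\theta^\top v+s\xi$. The current $v$ and $\kappa$ are $\mathcal G$-measurable.

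The environment uses $\theta$ only through these measurements. Given $\mathcal G$, the parameter is therefore Gaussian, and by (7) its precision lies between $I_d$ and $3I_d$. So $\theta^\top v$ has a conditional law $\mathcal N(\alpha,\nu)$ with $\nu\in[1/3,1]$. Put $t=\alpha/\sqrt{\nu+s^2}$. Gaussian integration by parts gives
$$\mathbb E[\eta\,\theta^\top v\mid\mathcal G]=\sqrt{\nu+s^2}\;t\,\mathbb E[\mathrm{sign}(t+\xi)]+\frac{\nu}{\sqrt{\nu+s^2}}\sqrt{\tfrac2\pi}\,e^{-t^2/2}.$$
Both terms are nonnegative, and $\mathbb E|t+\xi|=t\,\mathbb E[\mathrm{sign}(t+\xi)]+\sqrt{2/\pi}\,e^{-t^2/2}$. Hence
$$\mathbb E[\eta\,\theta^\top v\mid\mathcal G]\ge\frac{\nu\,\mathbb E|t+\xi|}{\sqrt{\nu+s^2}}\ge\frac1{6s}.$$

An update changes $\theta^\top y$ by $\eta\kappa\,\theta^\top v+\eta\,\theta^\top(Q-\hat Q)g$. Initially, $\mathbb E|\theta^\top y|\le1$. The values of $\kappa$ in a completed list sum to $c_1/(8L)$, and $T$ lists are completed on $G'$. The final $y$ therefore satisfies
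$$\mathbb E[\mathbf 1_G\,\theta^\top y]\ge\frac{\mathbb P(G')}{6s}\cdot\frac{c_1T}{8L}-2\ge c\sqrt{\frac{\log P}L}-2.$$
The policy's expected gap at $x$ is nonnegative and at least
$$\omega(x)\theta^\top\gamma^x_{a,b}\ge r\,\omega(x)\theta^\top\zeta^x-|\theta^\top\gamma^{x_0}_{a,b}|.$$
At least half of the contexts come from the final $p$, and $r\le2$. We conclude that $2R\ge cS/\sqrt L-5$. Combined with $R\ge c$ and (5), this gives $R\ge c(1+S/\sqrt L)\ge cw/L^{3/2}$. $\square$

### D. Proof of Lemma 2

We use two consequences of the Bakry–Émery criterion [23]. Suppose that $\nu$ has density $e^{-V}$ with $\nabla^2V\succeq I_d$. Then
$$\mathrm{KL}(\nu',\nu)\le\tfrac12\mathbb E_{\nu'}\Big|\nabla\log\frac{d\nu'}{d\nu}\Big|^2,\qquad \mathbb E_\nu e^{v^\top(Z-\mathbb E_\nu Z)}\le e^{|v|^2/2}.\tag{8}$$
The second inequality and the variational formula for the divergence imply $|\mathbb E_{\nu'}Z-\mathbb E_\nu Z|^2\le2\,\mathrm{KL}(\nu',\nu)$.

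Let $Z=A^{1/2}(\hat\theta-\theta)$, and write $\pi_z$ for the policy when $Z=z$. Let $\nu_h$ be the law of $Z$ given the environment's seed and $a'_1,\dots,a'_h$, and let $\bar z_h$ be its mean. Its density is proportional to
$$e^{-|z|^2/2}\prod_{j\le h}\pi_z(a'_j\mid x'_j).$$
Each map $z\mapsto\log\pi_z(a\mid x)$ is concave and $(\sigma/\beta)$-Lipschitz. Thus (8) applies to every $\nu_h$. It shows that the martingale $(\bar z_h)$, which starts at zero, has increments of norm at most $\sigma/\beta$.

Let $a^\star$ be optimal at $x'_h$, and put $v_a=A^{-1/2}\gamma^{x'_h}_{a^\star,a}$. These vectors are determined before $a'_h$ is drawn, and $|v_a|\le\sigma$. We have
$$\Delta_h\le\Delta_{\hat\theta}(x'_h,a'_h)+\sigma|\bar z_{h-1}|+\max_av_a^\top(Z-\bar z_{h-1}).\tag{9}$$
The three terms have expectations at most $\beta\log K$, $\sigma^2\sqrt H/\beta$ and $\sigma\sqrt{2\log K}$. These bounds follow, respectively, from the Gibbs variational formula, the orthogonality of martingale increments, and (8). This proves (i).

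For (ii), at each step the first term of (9) exceeds $\beta\Lambda$ with probability at most $Ke^{-\Lambda}$. The third exceeds $\sigma\sqrt{2\Lambda}$ with probability at most $Ke^{-\Lambda}$. Pinelis' inequality for martingales with bounded increments [24, Th. 3.5] gives
$$\mathbb P\Big(\max_{h\le H}|\bar z_h|>\frac\sigma\beta\sqrt{2H\Lambda}\Big)\le2e^{-\Lambda}.$$
The total failure probability is at most $(2KH+2)e^{-\Lambda}\le\delta$. Substituting $\beta$ proves (ii). $\square$

### E. Proof of Theorem 3

Under uniform sampling, $\mathbb E[\phi\phi^\top]\succeq I_d/(3K)$ and $|\phi|^2\le m+1$. The matrix Chernoff inequality [25] gives
$$\mathbb P\big(\lambda_d(A_N)\le N/(6K)\big)\le d\,e^{-N/(24d)}.$$
Each successive batch of $N=\lceil6K\lambda+24d\log(2d)\rceil$ rounds therefore meets the stopping condition by itself with probability at least $1/2$. Hence $\mathbb E[\tau]\le2N$.

At time $\tau$, Lemma 2 applies with $\sigma^2=2(m+1)/\lambda$. The Boltzmann policy is thus $(\varepsilon,H)$-optimal for $\lambda=32(m+1)\sqrt H\log K/\varepsilon^2$. It is $(\varepsilon,\delta,H)$-PAC if $\log K$ is replaced by $\Lambda^{3/2}$.

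For the greedy policy, note that $A_\tau$ is block diagonal. The gap at every context is at most $2\sqrt{(m+1)/\lambda}\,\max_a|Z_a|$, where the $Z_a\sim\mathcal N(0,I_{m+1})$ are the whitened errors of the blocks. By Gaussian concentration, the maximum has mean at most $\sqrt{m+1}+\sqrt{2\log K}$. It is at most $\sqrt{m+1}+\sqrt{2\Lambda}$ with probability at least $1-\delta$. So $\lambda=8(m+1)(m+1+2\log K)/\varepsilon^2$ suffices, with $\Lambda$ in place of $\log K$ for the PAC guarantee.

Choosing the policy with the smaller $\lambda$ proves the theorem. $\square$

### F. Proof of Theorem 4

Let $M$ be the largest even integer not exceeding $\min\{u/2,\sqrt{(k-1)/32}\}$, and let $B=40\varepsilon\le1/2$. Given $\vartheta\in\{\pm B/M\}^M$, a sample is a pair $(i,z)$, where $i$ is uniform in $\{1,\dots,M\}$ and $z\in\{\pm1\}$ has conditional mean $M\vartheta_i$. The query $(i,z)\mapsto v_iz$ has mean $\vartheta^\top v\in[-B,B]$.

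Flipping one sign of $\vartheta$ gives, over $n$ samples, a divergence of
$$\frac nM\,B\log\frac{1+B}{1-B}\le\frac{3nB^2}M.$$
Suppose that $n\le M/(6B^2)$, so that (1) holds. Clip the answers to $[-B,B]$, which cannot increase their error. Run the procedure of Lemma 1 and ask one further query $v\sim\mu$. This uses at most $k$ queries.

Let $Y$ be the last answer and $q$ the probability that its error exceeds $\varepsilon$. By Jensen's inequality,
$$B^2/400\le\mathbb E[(Y-\vartheta^\top v)^2]\le\varepsilon^2+4B^2q.$$
Thus $q\ge3/6400>10^{-4}$, a contradiction. $\square$

## VIII. Conclusions

We determined the sample complexity of learning a stationary policy for closed-loop use in the KPI model. Feedback costs a factor $\sqrt H$ until $H$ reaches order $m^2$, after which the cost is that of being correct everywhere. The latter equivalence holds, up to logarithms, for every feature map and logged design with a fixed number of actions.

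Our lower bounds do not cover controllers that depend on time or update an internal state. We have not optimized the horizon $d^9$ in Theorem 2, and we do not know whether its logarithmic factor is necessary. It also remains to identify physical conditions on the network dynamics under which feedback is cheaper.
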